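# A Short Proof and a Correction of the Limit Theorem for Matching Estimators of Group Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group average treatment effects (GATEs) describe how the effect of a treatment changes with a key covariate. Wu et al. (2025) estimate them by bias-corrected matching followed by kernel smoothing. Their main theorem gives a convergence rate and a normal limit, and its proof relies on the density ratio theory of Lin et al. (2023). We replace that theory by Chebyshev's inequality, applied to one pair of units at a time. The theorem cannot be proved exactly as stated: we give counterexamples in every dimension. We prove it with the matching radius $r$ replaced by $\min(1,r/h)$, where $h$ is the bandwidth, and with $r/h\to0$ required for the normal limit. Neither change can be avoided under the same assumptions. Under a mild boundary condition, the same argument gives the original conclusions, unchanged, for a reweighted form of the estimator.

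**Keywords:** Asymptotic Normality, Causal Inference, Group Average Treatment Effects, Matching

## 1. Introduction

Treatment decisions are often based on one characteristic, such as age, although many covariates are needed to remove confounding. Write $Y^0,Y^1$ for the potential outcomes, $X\in\mathbb R^p$ for the covariates and $Z$ for that characteristic. The target is the GATE $\tau(z)=\mathbb E(Y^1-Y^0\mid Z=z)$.

Abrevaya et al. (2015) estimate $\tau(z)$ by inverse probability weighting, and Lee et al. (2017) and Fan et al. (2022) by its augmented form (AIPW). Wu et al. (2025) instead smooth the bias-corrected matching imputations of Abadie and Imbens (2011). Their main result, Theorem 2, asserts that this estimator is asymptotically equivalent to an oracle AIPW estimator.

The difficult step is to show that the number of times a unit serves as a match estimates its treatment odds. Wu et al. import this from Lin et al. (2023), whose tools also underlie the extension by Cattaneo et al. (2023). Here we prove it directly in a few lines. We cite no result about matching, and use only Chebyshev's and Markov's inequalities, Chernoff's binomial bound and Lyapunov's central limit theorem.

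The direct argument also reveals a missing factor $1/h$ in the original proof, which makes the statement false in general. Table 1 shows what is true. There, $r\asymp N^{-1/(2+p)}$ is the matching radius at sample size $N$, and $\eta$ is the uniform error of the outcome regressions.

**Table 1.** The original statement and the results of this article.

| | Estimator | Error due to $\eta$ | Status |
|---|---|---|---|
| Wu et al., Theorem 2 | bias-corrected | $r\eta$ | false in general |
| Theorem 1 | bias-corrected | $\min(1,r/h)\,\eta$ | sharp; the AIPW limit needs $r/h\to0$ |
| Theorem 2 | count-weighted | $r\eta$ | holds under a boundary condition |

Section 2 gives the setting, reviews the earlier proof and states the counterexamples. Section 3 presents the new argument, and also treats the other theorem of Wu et al., on a fixed number of matches. Section 4 concludes. All proofs are in the Supplementary Material.

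## 2. Background

### 2.1. Setup

We observe $N$ independent copies of $(X,A,Y)$, where $X\in\mathcal X\subset\mathbb R^p$, $A\in\{0,1\}$ and $Y=Y^A$. The variable $Z=g(X)$ is scalar, and $z$ is fixed. Put
$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a),$$
$$\Delta=\mu_1-\mu_0,\qquad \epsilon=Y-\mu_A(X),\qquad s=2A-1.$$
Let $q_a$ be $\mathbb P(A=a)$ times the density of $X$ given $A=a$, extended by zero outside $\mathcal X$. The odds and the AIPW score are
$$\rho=q_{1-A}(X)/q_A(X),\qquad \psi=\Delta(X)+s(1+\rho)\epsilon .$$
Thus $1+\rho$ equals $1/\pi(X)$ if $A=1$, and $1/\{1-\pi(X)\}$ if $A=0$. We write $B(x,t)$ for a Euclidean ball and $|B|$ for its volume.

**Assumption 1 (identification).** $A$ is independent of $(Y^0,Y^1)$ given $X$, and $0<\pi<1$.

**Assumption 2 (outcomes).** $\mathcal X$ is compact, $\mu_0$ and $\mu_1$ are Lipschitz, $\mathbb E(Y^4\mid X,A)$ is bounded, and $\operatorname{Var}(Y\mid X,A)$ is bounded away from zero.

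**Assumption 3 (smoothing).**

- (i) $g$ is Lipschitz, and $Z$ has a bounded density $f$ with $f(z)>0$. Both $f$ and $\tau$ are twice differentiable at $z$.
- (ii) $h\to0$ and $Nh\to\infty$.
- (iii) The second moments of $\Delta(X)$, $\epsilon$ and $\psi$ given $Z=u$ are continuous at $u=z$.
- (iv) The kernel $K$ is symmetric and of bounded variation, $\int K=1$, $\int t^2|K(t)|\,dt<\infty$, and $tK(t)$ is bounded.

**Assumption 4 (covariates).**

- (i) On $\mathcal X$, $q_0$ and $q_1$ are Lipschitz and bounded below by some $q_*>0$.
- (ii) For some $\kappa\in(0,1]$, $|B(x,t)\cap\mathcal X|\ge\kappa|B(x,t)|$ whenever $x\in\mathcal X$ and $0<t\le\operatorname{diam}\mathcal X$.
- (iii) $\partial\mathcal X$ has finite $(p-1)$-dimensional Hausdorff measure.

Assumptions 1–3 follow Wu et al. We have spelled out regularity that they leave implicit: the Lipschitz property of $g$, the boundedness of $f$, the continuity condition on $\psi$, and the meaning of "kernel". The Gaussian, Epanechnikov and uniform kernels all qualify. Assumption 4 is the condition they take from Lin et al. (2023, Assumption 4.3), applied to both arms.

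Let $\mathcal J(i)$ be the set of the $M$ units of arm $1-A_i$ nearest to $X_i$, and let $K_M(j)=\#\{i:j\in\mathcal J(i)\}$. Set $\tilde Y_i^{A_i}=Y_i$ and
$$\tilde Y_i^{a}=\frac1M\sum_{j\in\mathcal J(i)}\{Y_j+\hat\mu_a(X_i)-\hat\mu_a(X_j)\}\qquad\text{for }a=1-A_i .$$
With $w_i=K\{(Z_i-z)/h\}$ and $W=\sum_iw_i$, the bias-corrected estimator and the oracle AIPW estimator are
$$\hat\tau^{bc}=\frac1W\sum_iw_i(\tilde Y_i^1-\tilde Y_i^0),\qquad \hat\tau^*=\frac1W\sum_iw_i\psi_i .$$

The regressions are cross-fitted. There is a fixed number of folds, and $\hat\mu_a(X_i)$ comes from a fit that does not use the fold of unit $i$. Fits from an independent sample and nonrandom fits are special cases. Let $\eta$ be the maximum over folds of $\|\hat\mu_0-\mu_0\|_\infty+\|\hat\mu_1-\mu_1\|_\infty$.

Except in Section 3.3, $M\asymp N^{2/(2+p)}$, as in Wu et al. Define
$$r=(M/N)^{1/p},\qquad \gamma=\min(1,r/h).$$
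Then $Nr^p=M$ and $r\asymp M^{-1/2}\asymp N^{-1/(2+p)}$.

### 2.2. A closer look at the previous proof

Theorem 2 of Wu et al. makes two claims about $\hat\tau=\hat\tau^{bc}$. The first is
$$\hat\tau-\tau(z)=O_{\mathbb P}\big(r\eta+h^2+1/\sqrt{Nh}\big).\tag{1}$$
The second assumes $\eta=o_{\mathbb P}(N^{-p/(4+2p)}h^{-1/2})$, or equivalently $r\eta=o_{\mathbb P}(1/\sqrt{Nh})$. It concludes that
$$\hat\tau=\hat\tau^*+o_{\mathbb P}(1/\sqrt{Nh}),\qquad \sqrt{Nh}\,\{\hat\tau-\tau(z)-b_h\}\xrightarrow{d}N(0,\sigma^2).\tag{2}$$
Here $b_h=O(h^2)$ is the smoothing bias, and $\sigma^2=\operatorname{Var}(\psi\mid Z=z)\int K^2/f(z)$.

Their proof passes through their Proposition 3, which makes two replacements. It first replaces $w_i$ by $w_j$ for matched pairs, treating the difference as $O_{\mathbb P}(r)$. But the argument of $K$ is divided by $h$, so even a smooth kernel gives differences of order $\min(1,r/h)$. It then replaces $K_M(j)/M$ by $\rho_j$, citing Theorem 4.4 and Section 5 of Lin et al. (2023). Those results rest on a moment analysis of the random catchment area of a unit, that is, the set of points that would choose it as a match.

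### 2.3. Caveat: the theorem fails as stated

**Proposition 1 (Counterexamples).** Let $Z$ be the first coordinate of $X$.

(a) Suppose that Assumptions 1–4 hold, $\hat\mu_a=\mu_a$ and $h/r\to0$. Then $\sqrt{Nh}\{\hat\tau^{bc}-\tau(z)-b_h\}\xrightarrow{d}N(0,\sigma_0^2)$, where
$$\sigma_0^2=\frac{\int K^2}{f(z)}\operatorname{Var}\{\Delta(X)+s\epsilon\mid Z=z\}<\sigma^2 .$$

(b) Let $X$ be uniform on $[-1,1]^p$, let $A$ be a fair coin, and let $Y^0=Y^1$ be standard normal, the three being independent. Take $z=0$, $K=\mathbb I_{[-1/2,1/2]}$ and any $h$ satisfying Assumption 3(ii). For a nonrandom sequence $\eta\ge0$, take $\hat\mu_a(x)=(a-\tfrac12)\,\eta\,K\{g(x)/h\}$. Then $\hat\tau^{bc}-\hat\tau^*$ is normal given all covariates and treatments. With probability tending to one, its conditional mean is at least $c\gamma\eta$ and its conditional standard deviation is at least $c\gamma/\sqrt{Nh}$, for a constant $c>0$.

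Consider the usual bandwidth $h=N^{-1/5}$. Part (a) contradicts (2) for all $p\ge4$, whatever the kernel and the distribution, even when the regressions are known exactly.

The model in part (b) satisfies Assumptions 1–4 for every $p\ge1$. Choose $\eta=N^{-2/5}(r\gamma)^{-1/2}$, which tends to zero. Since $\gamma/r\to\infty$, we have $r\eta=o(N^{-2/5})$, so both (1) and (2) would give an error $O_{\mathbb P}(N^{-2/5})$. The oracle has that error, but $\gamma\eta/N^{-2/5}\to\infty$. Hence both claims fail in every dimension.

## 3. Proposed approach

### 3.1. Bias-corrected matching estimator

#### 3.1.1. Method

Write $\hat\epsilon_j=Y_j-\hat\mu_{A_j}(X_j)$ and $\hat\Delta=\hat\mu_1-\hat\mu_0$. In either arm,
$$\tilde Y_i^1-\tilde Y_i^0=\hat\Delta(X_i)+s_i\hat\epsilon_i+\frac1M\sum_{j\in\mathcal J(i)}s_j\hat\epsilon_j .$$
Exchanging the order of summation gives $\hat\tau^{bc}=\hat\tau(V^{bc})$, where
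$$\hat\tau(V)=\frac1W\sum_j\big\{w_j\hat\Delta(X_j)+s_j(w_j+V_j)\hat\epsilon_j\big\},\qquad V_j^{bc}=\frac1M\sum_{i:\,j\in\mathcal J(i)}w_i .\tag{3}$$
This is a kernel-weighted version of the representation in Lin et al. (2023). The AIPW estimator with known propensity score has $V_j=\rho_jw_j$, so we only need to compare two sets of weights.

The comparison rests on a symmetry. Unit $i$ chooses $j$ exactly when the open ball centered at $X_i$ and reaching $X_j$ contains fewer than $M$ units of arm $A_j$. This count is binomial, so it is nearly determined by the volume of the ball. That volume does not change when $i$ and $j$ are exchanged. The units that choose $j$ are therefore, with few exceptions, the opposite-arm units in one fixed ball around $X_j$. Comparing nearest neighbors with a deterministic ball is a classical device (see Devroye et al., 1994). Applying it pair by pair removes any need for the variance of $K_M(j)$.

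#### 3.1.2. Theoretical analysis

**Proposition 2 (Match Counts).** Under Assumption 4, there are constants $L,L',C$ with the following properties.

(a) Let $\mathcal E$ be the event that all matching distances are at most $Lr$ and $\max_jK_M(j)\le L'M$. Then $\mathbb P(\mathcal E)\to1$.

(b) With $\omega(y)=r^{-p}\sum_{a}\int_{B(y,2Lr)}|q_a(x)-q_a(y)|\,dx$,
$$\mathbb E\big\{|K_M(j)/M-\rho_j|\,\mathbb I_{\mathcal E}\mid X_j,A_j\big\}\le C\{M^{-1/2}+\omega(X_j)\}.$$

(c) $\mathbb E\,\omega(X)\le Cr$.

The function $\omega$ measures the variation of the densities and the effect of the boundary together. Part (b) therefore needs no separate boundary case.

The next result is the usual three-term expansion for cross-fitted estimators (Chernozhukov et al., 2018).

**Proposition 3 (Comparison with the Oracle).** Let Assumptions 1–4 hold. Let the $V_j$ be functions of the covariates and treatments, and put $D_j=V_j-\rho_jw_j$. Suppose that $\max_j|D_j|=O_{\mathbb P}(1)$ and $\sum_j|D_j|=O_{\mathbb P}(Nh\alpha)$ for a nonrandom sequence $\alpha$. Then
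$$\hat\tau(V)-\hat\tau^*=O_{\mathbb P}\Big(\alpha\eta+\frac{\eta+\sqrt\alpha}{\sqrt{Nh}}\Big).$$

For the weights $V^{bc}$, Proposition 2 allows $\alpha=\gamma$. This gives the corrected theorem.

**Theorem 1 (Corrected Rate and Normal Limit).** Let Assumptions 1–4 hold.

(a) $\hat\tau^{bc}-\tau(z)=O_{\mathbb P}\big(\gamma\eta+h^2+1/\sqrt{Nh}\big)$.

(b) If $\gamma\to0$ and $\gamma\eta=o_{\mathbb P}(1/\sqrt{Nh})$, then (2) holds for $\hat\tau^{bc}$.

Explicitly, the conditions in (b) are $N^{1/(2+p)}h\to\infty$ and $\eta=o_{\mathbb P}(N^{-p/(4+2p)}h^{1/2})$. In the model of Proposition 1(b), the term $\gamma\eta$ is attained, and both conditions are necessary for (2). In this sense Theorem 1 is the strongest correct form of the original statement.

The factor $r$ can be recovered by measuring the regression error in a stronger way, in the spirit of Abadie and Imbens (2011). Suppose that one pair of fits is used for all units and that each $\hat\mu_a-\mu_a$ is $\ell$-Lipschitz. On $\mathcal E$, replacing $\hat\mu_a$ by $\mu_a$ moves each imputed outcome by at most $Lr\ell$. Applying Theorem 1 with $\eta=0$ then shows that it also holds with $r\ell$ in place of $\gamma\eta$.

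### 3.2. Count-weighted estimator

The loss of $1/h$ comes from exchanging $w_i$ and $w_j$. It disappears if the exchange is made part of the definition:
$$\hat\tau^{cw}=\hat\tau(V^{cw}),\qquad V_j^{cw}=w_jK_M(j)/M .$$
This expression occurs as an intermediate step in the proof of Wu et al. It uses the same matches as $\hat\tau^{bc}$ and needs no propensity score model.

**Theorem 2 (The Original Conclusions).** Let Assumptions 1–4 hold, and let the fits be consistent, $\eta=o_{\mathbb P}(1)$. Suppose that
$$\mathbb P\{\operatorname{dist}(X,\partial\mathcal X)\le t\mid Z=u\}\le Ct\quad\text{for all }t>0\text{ and all }u\text{ near }z.\tag{4}$$
Then (1) holds for $\hat\tau^{cw}$. If also $\eta=o_{\mathbb P}(N^{-p/(4+2p)}h^{-1/2})$, then (2) holds for $\hat\tau^{cw}$.

No relation between $r$ and $h$ is needed. Condition (4) holds, for example, when $\mathcal X$ is a box, $Z$ is a coordinate, and $z$ is interior to its range.

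### 3.3. Matching with a fixed number of matches

Let $\hat\tau^{match}$ be the uncorrected estimator, obtained by setting $\hat\mu_a=0$. The rate in Theorem 1 of Wu et al. is correct, and (3) gives a short proof of it.

**Theorem 3 (Fixed $M$).** Let $M$ be fixed. Suppose that Assumptions 1–3 and 4(ii) hold, and that $q_0,q_1$ are bounded and bounded away from zero on $\mathcal X$. Then
$$\hat\tau^{match}-\tau(z)=O_{\mathbb P}\big(N^{-1/p}+h^2+1/\sqrt{Nh}\big).$$

The conditions on the covariates follow from the hypotheses of the lemmas of Abadie and Imbens (2006) that the original proof cites. For related bounds without kernel weights, see Portier et al. (2023) and Viel (2026).

## 4. Conclusion

The limit theory of bias-corrected matching for GATEs reduces to one first-moment bound on match counts, and that bound follows from Chebyshev's inequality. The estimator agrees with the oracle when the matching radius is small compared with the bandwidth. Li et al. (2020) impose a similar ordering of scales on two-step kernel estimators. The count-weighted estimator avoids this restriction.

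Our sharpness result concerns the whole class described by Assumptions 1–4. For smooth kernels and regular supports, a coefficient of $\eta$ smaller than $r/h$ may be possible when $r/h\to0$.

---

# Supplementary Material

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. Ties in distance have probability zero. If an arm has fewer than $M$ units, we take all matched sets to be empty and all matching distances to be zero. This event has probability tending to zero.

We use Chernoff's bound in the following form. A binomial variable $n$ satisfies $\mathbb P(n\le m)\le e^{-m/6}$ if $\mathbb En\ge2m$, and $\mathbb P(n\ge m)\le e^{-m/6}$ if $\mathbb En\le m/2$.

## S1. Proofs in Section 3.1

### S1.1. Proof of Proposition 2

(a) Choose $L$ so that $\kappa q_*|B(0,L)|=4$. Given $(X_i,A_i)$, the number of units of arm $1-A_i$ in $B(X_i,Lr)$ is binomial. Since $Nr^p=M$, its mean lies between $2M$ and $L'M/2$ for a constant $L'$. Hence all $N$ such counts lie between $M$ and $L'M$, except with probability at most $2Ne^{-M/6}\to0$.

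The lower bounds keep every matching distance at most $Lr$. Every unit that chooses $j$ then lies in $B(X_j,Lr)$, so the upper bounds give $K_M(j)\le L'M$.

(b) Condition on $X_j=y$ and $A_j=a$, and put $\zeta=M^{-1/2}+\omega(y)$. For a ball $B\subset B(y,2Lr)$, let $n$ count the units of an arm $b$ that fall in $B$, among $N-1$ or $N-2$ independent units. Its variance is at most $CM$, and its mean is within $M\omega(y)+2$ of $Nq_b(y)|B|$. Therefore
$$\mathbb E\big\{n/M-q_b(y)|B|/r^p\big\}^2\le C\zeta^2.\tag{S1}$$

Define $t(x)=q_a(y)\,|B(0,\|x-y\|)|/r^p$. The set $\{t<v\}$ is a ball centered at $y$ with volume $vr^p/q_a(y)$. By the choice of $L$, $\{t<1\}\subset B(y,Lr)$.

Consider a unit $i$ of arm $1-a$ located at $x\in B(y,Lr)$. It chooses $j$ exactly when $n_i/M<1$, where $n_i$ counts the units of arm $a$ in the open ball $B(x,\|x-y\|)\subset B(y,2Lr)$. Call $i$ *exceptional* if exactly one of the inequalities $n_i/M<1$ and $t(x)<1$ holds. This forces $|n_i/M-t(x)|\ge|1-t(x)|$. By (S1) and Chebyshev's inequality, it has conditional probability at most $\min[1,C\zeta^2/\{1-t(x)\}^2]$.

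Integrating over $x$, with $v=t(x)$, bounds the expected number of exceptional units by
$$CNr^p\int_0^\infty\min\Big\{1,\frac{C\zeta^2}{(1-v)^2}\Big\}\,dv\le CM\zeta .$$

Let $n^*$ count the units of arm $1-a$ in $\{t<1\}$. On $\mathcal E$, $|K_M(j)-n^*|$ is at most the number of exceptional units. Finally, (S1) with $b=1-a$ gives $\mathbb E|n^*/M-\rho_j|\le C\zeta$.

(c) If $y\in\mathcal X$ and $y+u\notin\mathcal X$, the segment between them meets $\partial\mathcal X$. By Assumption 4(iii), $\partial\mathcal X$ can be covered by balls of radii $d_k\le\|u\|$ with $\sum_kd_k^{p-1}\le C$. The points $y$ whose segment meets the $k$th ball have volume at most $Cd_k^{p-1}\|u\|$. Using the Lipschitz condition for all other $y$, we obtain
$$\int_{\mathcal X}|q_a(y+u)-q_a(y)|\,dy\le C\|u\|.$$
Integrating over $\|u\|\le2Lr$ gives (c). ∎

### S1.2. Proof of Proposition 3

A change of variables gives $\mathbb Ew_i=h\{f(z)+o(1)\}$ and $\mathbb E|w_i|^k=O(h)$ for each $k\ge1$. Hence $W=Nh\{f(z)+o_{\mathbb P}(1)\}$.

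Put $\delta_a=\hat\mu_a-\mu_a$. Subtracting $\hat\tau^*$ from (3),
$$
\begin{aligned}
W\{\hat\tau(V)-\hat\tau^*\}={}&\sum_jw_j\{\pi(X_j)-A_j\}\Big\{\frac{\delta_1(X_j)}{\pi(X_j)}+\frac{\delta_0(X_j)}{1-\pi(X_j)}\Big\}\\
&+\sum_js_jD_j\epsilon_j-\sum_js_jD_j\delta_{A_j}(X_j).
\end{aligned}\tag{S2}
$$

- In the first sum, fix a fold and condition on its training data. Its terms are independent and centered, with variances at most $Ch$ times the squared uniform error of that fit. Summing over the folds gives $O_{\mathbb P}(\eta\sqrt{Nh})$.
- Given all covariates and treatments, the second sum is centered, with variance at most $C\max_j|D_j|\sum_j|D_j|$. It is therefore $O_{\mathbb P}(\sqrt{Nh\alpha})$.
- The third sum is at most $\eta\sum_j|D_j|=O_{\mathbb P}(Nh\alpha\eta)$ in absolute value.

Dividing by $W$ completes the proof. ∎

### S1.3. Proof of Theorem 1

*The weights.* For $V=V^{bc}$,
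$$D_j=w_j\Big\{\frac{K_M(j)}M-\rho_j\Big\}+\frac1M\sum_{i:\,j\in\mathcal J(i)}(w_i-w_j).\tag{S3}$$
On $\mathcal E$, both terms are bounded by a constant. By Proposition 2, the absolute value of the first term, multiplied by $\mathbb I_{\mathcal E}$, has mean at most $Cr$.

For the second term, let $T(t)$ be the total variation of $K$ on $(-\infty,t]$, and let $U_j=(Z_j-z)/h$. On $\mathcal E$, matched pairs satisfy $|U_i-U_j|\le d$, where $d=Cr/h$. The term is then at most $L'\{T(U_j+d)-T(U_j-d)\}$ in absolute value. The density of $U_j$ is at most $Ch$, and
$$\int\{T(t+d)-T(t-d)\}\,dt=2d\,T(\infty),$$
so this bound also has mean at most $Cr$. Thus $\sum_j|D_j|=O_{\mathbb P}(Nr)$.

Moreover, $\sum_j|V_j^{bc}|\le\sum_i|w_i|$, so $\sum_j|D_j|=O_{\mathbb P}(Nh)$ as well. Proposition 3 therefore applies with $\alpha=\gamma$. Since $\gamma\sqrt{Nh}=\min(\sqrt{Nh},r\sqrt{N/h})\to\infty$, it gives
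$$\hat\tau^{bc}-\hat\tau^*=O_{\mathbb P}\big(\gamma\eta+\sqrt{\gamma/(Nh)}\big).\tag{S4}$$

*The oracle.* This is the textbook calculation for local constant regression. Let $b_h=\mathbb E[w_i\{\tau(Z_i)-\tau(z)\}]/\mathbb Ew_i$. The function $G(v)=\{\tau(z+v)-\tau(z)\}f(z+v)$ is bounded, vanishes at zero and is twice differentiable there. So $|G(v)-G'(0)v|\le Cv^2$ for all $v$, and the symmetry of $K$ gives $b_h=O(h^2)$.

Let $\phi$ be either $\psi$ or $\Delta(X)+s\epsilon$. In both cases $\mathbb E(\phi\mid Z)=\tau(Z)$. The variables $w_i\{\phi_i-\tau(z)-b_h\}$ are independent and centered. They have variance $h\{f(z)\operatorname{Var}(\phi\mid Z=z)\int K^2+o(1)\}$ and fourth moment $O(h)$. Since $Nh\to\infty$, Lyapunov's theorem gives
$$\sqrt{Nh}\Big\{\frac1W\sum_iw_i\phi_i-\tau(z)-b_h\Big\}\xrightarrow{d}N\Big(0,\frac{\int K^2}{f(z)}\operatorname{Var}(\phi\mid Z=z)\Big).\tag{S5}$$
Both parts of the theorem follow from (S4) and from (S5) with $\phi=\psi$. ∎

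## S2. Proofs in Sections 3.2 and 3.3

### S2.1. Proof of Theorem 2

For $V=V^{cw}$, only the first term of (S3) is present. By Assumption 4(i),
$$\omega(y)\le Cr+C\,\mathbb I\{\operatorname{dist}(y,\partial\mathcal X)\le2Lr\}.$$
Thus (4) gives $\mathbb E\{\omega(X)\mid Z=u\}\le Cr$ for $u$ in a fixed neighborhood of $z$. When $Z_j$ is outside that neighborhood, $|w_j|\le Ch$ because $tK(t)$ is bounded. Together with Proposition 2(c), these bounds give $\mathbb E\{|w_j|\,\omega(X_j)\}\le Chr$.

Proposition 2(b) now yields $\sum_j|D_j|=O_{\mathbb P}(Nhr)$. By Proposition 3 with $\alpha=r$ and $\eta=o_{\mathbb P}(1)$,
$$\hat\tau^{cw}-\hat\tau^*=O_{\mathbb P}(r\eta)+o_{\mathbb P}(1/\sqrt{Nh}).$$
Both claims follow from (S5). ∎

### S2.2. Proof of Theorem 3

We first record two facts that hold for every $M$. Let $\hat\tau^0$ be $\hat\tau^{bc}$ computed with $\hat\mu_a=\mu_a$. By (3),
$$\hat\tau^0=\frac1W\sum_jw_j\{\Delta(X_j)+s_j\epsilon_j\}+\frac1W\sum_js_jV^{bc}_j\epsilon_j .\tag{S6}$$
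Given all covariates and treatments, the last sum is centered, with variance at most $C\sum_j(V_j^{bc})^2$. If $R_i$ is the distance from $X_i$ to its $M$th match, then
$$\sum_j(V_j^{bc})^2=\frac1{M^2}\sum_{i,k}w_iw_k\,\#\{\mathcal J(i)\cap\mathcal J(k)\}\le\frac1M\sum_{i,k}|w_iw_k|\,\mathbb I\{\|X_i-X_k\|\le R_i+R_k\}.\tag{S7}$$

Now fix $M$. A binomial variable $n$ satisfies $\mathbb P(n<M)\le e^M\mathbb Ee^{-n}\le e^{M-\mathbb En/2}$. With Assumption 4(ii), this gives
$$\mathbb P(R_i\ge t\mid X_i,X_k)\le Ce^{-cNt^p}.$$
Hence $\mathbb E(R_i\mid X_i)\le CN^{-1/p}$. Since the $\mu_a$ are Lipschitz,
$$|\hat\tau^{match}-\hat\tau^0|\le \frac C{|W|}\sum_i|w_i|R_i=O_{\mathbb P}(N^{-1/p}).$$

In (S7), use $2|w_iw_k|\le w_i^2+w_k^2$ and the same tail bound at $t=\|X_i-X_k\|/2$. The mean of the right side is then at most
$$CNh\Big(1+N\int e^{-cN\|u\|^p}du\Big)=O(Nh).$$
So the last term of (S6) is $O_{\mathbb P}(1/\sqrt{Nh})$, and (S5) handles the first term. ∎

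## S3. Proof in Section 2.3

### S3.1. Proof of Proposition 1

(a) On $\mathcal E$, we may replace $R_i+R_k$ by $2Lr$ in (S7). For $k\ne i$, integrating the first coordinate separately gives
$$\mathbb E\big[|w_k|\,\mathbb I\{\|X_i-X_k\|\le2Lr\}\mid X_i\big]\le Chr^{p-1}.$$
Therefore
$$\sum_j(V_j^{bc})^2=O_{\mathbb P}\Big(\frac{Nh+N^2h^2r^{p-1}}M\Big)=O_{\mathbb P}\Big\{Nh\Big(\frac1M+\frac hr\Big)\Big\}=o_{\mathbb P}(Nh).$$
The last term of (S6) is thus $o_{\mathbb P}(1/\sqrt{Nh})$, and (S5) with $\phi=\Delta(X)+s\epsilon$ gives the limit. Since $\rho$ and $\operatorname{Var}(Y\mid X,A)$ are bounded away from zero,
$$\sigma^2-\sigma_0^2=\frac{\int K^2}{f(z)}\,\mathbb E\{(2\rho+\rho^2)\epsilon^2\mid Z=z\}>0 .$$

(b) Here $\rho_j=1$, $w_j\in\{0,1\}$ and $s_j\delta_{A_j}(X_j)=\eta w_j/2$. The first sum in (S2) vanishes, because $\pi=1/2$ and $\delta_1=-\delta_0$. Thus
$$W(\hat\tau^{bc}-\hat\tau^*)=\sum_js_jD_j\epsilon_j+\frac\eta2Q,$$
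where
$$Q=-\sum_jw_jD_j=\frac1M\,\#\{(i,j):j\in\mathcal J(i),\ w_i=1,\ w_j=0\}.$$
So $\hat\tau^{bc}-\hat\tau^*$ is conditionally normal, with mean $\eta Q/(2W)$. By the Cauchy–Schwarz inequality, its variance $\sum_jD_j^2/W^2$ is at least $Q^2/W^3$. It remains to show that $Q\ge cNh\gamma$ with probability tending to one.

Fix $\theta>0$ with $|B(0,\theta)|\le1/2$, and condition on a unit $i$ with $w_i=1$. The number of other units in $B(X_i,2\theta r)$ has mean at most $M/2$. The number of these that belong to arm $1-A_i$ and have $Z_j>Z_i+\theta r$ has mean at least $cM$. Indeed, at least a fraction $2^{1-p}$ of this cap of the ball lies in the cube.

By Chernoff's bound and a union bound, with probability tending to one, the first count is below $M$ and the second is above $cM$ for every such $i$. All units in the second count are then matches of $i$. If $Z_i\ge h/2-\theta r$, they all have $w_j=0$.

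Finally, the number of units with $w_i=1$ and $Z_i\ge h/2-\theta r$ is binomial, with mean $N\min(h,\theta r)/2\to\infty$. Hence $Q\ge cN\min(h,r)=cNh\gamma$ with probability tending to one. ∎
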